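\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}

\title{Best Haar--Walsh Bases for Matrices: The Sharp Approximation Ratio of
Recursive Tilings and Its Optimality in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
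\maketitle

\begin{abstract}
The orthonormal bases in the tensor Haar--Walsh dictionary of a $p\times n$
matrix correspond to tilings of a four-dimensional space--frequency domain. The
usual best-basis algorithm searches only the tilings obtained by recursive
halving. For vectors this restriction costs nothing. We determine what it costs
for matrices. For the cost $\sum|c|^\ell$ with $0\le\ell<2$, the algorithm is
always within a factor $2(pn)^{(2-\ell)/6}$ of the best basis. This is sharp up
to a constant when $\sqrt n\le p\le n^2$: a matrix of rank at most four has
$O((pn)^{2/3})$ nonzero coefficients in one Haar--Walsh basis and is
incompressible in every recursive one. Moreover, unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller
exponent, even if it may output arbitrary tilings. As a statistical consequence,
wavelet shrinkage can be inconsistent in all recursive bases while it converges
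at a polynomial rate in the best basis.
\end{abstract}

\section{Introduction}

Consider an unknown matrix $S$ observed in additive noise,
\begin{equation}\label{eq_model}
\widetilde S=S+Z\in\R^{p\times n}.
\end{equation}
Wavelet shrinkage estimates $S$ by expanding the data in an orthonormal basis
and suppressing the small coefficients. Its risk is governed by the sparsity of
$S$ in that basis \cite{DJ}, so one would like to use the sparsest basis that a
given dictionary contains. This paper studies that selection problem for the
tensor Haar--Walsh dictionary. We first recall the algorithms in use and the
related work on partitions and complexity.

\subsection{Haar--Walsh Tilings and Best Basis Selection}

Best-basis selection by dynamic programming goes back to Coifman and
Wickerhauser \cite{CW}. Thiele and Villemoes \cite{TV} solved the problem
completely for Walsh wavelet packets in one variable. Each packet occupies a
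dyadic rectangle of area one in the time--frequency plane, and the orthonormal
bases are the tilings by such rectangles. Every tiling splits along the time
midline or along the frequency midline. A recursion over these two choices
therefore finds the cheapest of \emph{all} orthonormal bases in the dictionary.

For a matrix, the atoms are tensor products of two packets, and there are two
spatial and two frequency directions. Lindberg and Villemoes \cite{LV} extended
the recursion to this setting, with four possible splits at each step. Saito and
Shao \cite{SS} carried it over to general partition trees as the extended
generalized Haar--Walsh transform (eGHWT). Related recursive searches appear in
\cite{Ben,HPDB}.

\subsection{Recursive Partitions and the Complexity of Sparse Representation}

Disjoint boxes in higher dimensions need not be separable by recursive cuts.
Binary space partitions can be forced to fragment their input by a polynomial
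factor \cite{PY,DMS}, and the domino states of \cite{BDF} form an orthonormal
product basis that cannot be split along either factor. The mere existence of
non-recursive tilings is thus not new, and our four-point example is a relative
of the interlocking families of lines in \cite{PY}. These results do not measure
the loss in basis selection. Here a cell cannot be cut below the size of a tile,
and the quantity of interest is the size of expansion coefficients, among which
there can be cancellation.

Sparse approximation is hard when the dictionary is part of the input
\cite{Nat,DMA,FKT}. Closer to our setting, Karloff, Korn, Makarychev and Rabani
\cite{KKMR} show that it is NP-hard to write a matrix with the fewest weighted
rectangles from a product of two trees, and they give a constant-factor
approximation. Their atoms are indicator functions and need not be orthogonal.

\subsection{Motivations}

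The matrix denoising method of Su \cite{Su} ends by thresholding in the
two-dimensional eGHWT best basis. That basis is described there as the sparsest
among all admissible tilings of the four-dimensional domain. This holds if
admissible is taken to mean recursive, but orthogonality only requires the tiles
to be disjoint. How much sparser can a matrix be in the bases that the recursion
never visits, and can an efficient algorithm find them?

One bound is immediate. Every atom is a combination of $O(\sqrt{pn})$ atoms of
the middle scale, so a single fixed basis loses at most this factor in the
number of nonzero coefficients. We know of no better guarantee for the
recursion, and of no earlier quantitative lower bound or hardness result for
this problem.

\subsection{Contributions}

We answer both questions. In terms of the number of nonzero coefficients, the
results are as follows.
\begin{enumerate}
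\item Every Haar--Walsh basis can be replaced by a recursive one in which each
of the original atoms has at most $2(pn)^{1/3}$ nonzero coefficients
(Theorem~\ref{thm_upper}).
\item A matrix of rank at most four attains this loss, up to a constant
(Theorem~\ref{thm_lower}). For this matrix, thresholding in a recursive basis is
inconsistent however that basis is chosen (Corollary~\ref{cor_risk}).
\item It is NP-hard to approximate the best basis within
$(pn)^{1/3-\varepsilon}$ (Theorem~\ref{thm_hard}).
\end{enumerate}
For the cost $\sum|c|^\ell$, the exponent $1/3$ becomes $(2-\ell)/6$ in all
three statements. The classical recursion can therefore be far from the optimum,
and yet its worst-case exponent is the best available in polynomial time unless
$\mathrm P=\mathrm{NP}$.

Section~\ref{sec_pre} defines the dictionary. Section~\ref{sec_alg} gives the
procedure behind the upper bound. Section~\ref{sec_result} states the results,
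and Section~\ref{sec_disc} discusses their scope.

\section{Preliminaries}\label{sec_pre}

Throughout, $p=2^{L_X}$, $n=2^{L_Y}$ and $N=pn$. The row and column partition
trees are fixed perfect binary trees.

\subsection{Atoms and Tiles}

Let $e_0,e_1$ be the standard basis of $\R^2$, and put
$\hat e_0=(e_0+e_1)/\sqrt2$ and $\hat e_1=(e_0-e_1)/\sqrt2$. For binary words
$a,b$ of lengths $j$ and $L-j$, the \emph{Walsh packet} of level $j$ with
position $a$ and frequency $b$ is
\begin{equation}\label{eq_packet}
w_{a,b}=e_{a_1}\otimes\cdots\otimes e_{a_j}\otimes
\hat e_{b_{L-j}}\otimes\cdots\otimes\hat e_{b_1}\in\R^{2^L}.
\end{equation}
Its factor in position $t$ is $e_{a_t}$ if $t\le j$ and $\hat e_{b_{L+1-t}}$ if
$t>j$. This is the Paley ordering. The sequency ordering used in \cite{TV,SS,Su}
differs by a Gray code on $b$, which preserves prefixes and changes none of the
notions below.

\begin{definition}[\bf Boxes and tiles]
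The phase space is
\[
\Omega=\{0,1\}^{L_X}\times\{0,1\}^{L_X}\times\{0,1\}^{L_Y}\times\{0,1\}^{L_Y}.
\]
Its four coordinates are called directions $1,2,3,4$. For words with
$|a|+|b|\le L_X$ and $|c|+|d|\le L_Y$, the \emph{box} $(a,b,c,d)$ is the set of
$z\in\Omega$ whose coordinates begin with these four words. A box $T$ is a
\emph{tile} if both inequalities are equalities. Its \emph{level} is
$\lambda(T)=(|a|,|c|)$ and its \emph{atom} is $\Phi_T=w_{a,b}w_{c,d}^\top$. A
\emph{tiling} is a partition of $\Omega$ into tiles.
\end{definition}

The set $\Omega$ has $N^2$ points and each tile has $N$. Two boxes meet exactly
when, in each direction, one of their two words is a prefix of the other.
Multiplying the inner products of the factors in \eqref{eq_packet} gives the
standard formula
\begin{equation}\label{eq_inner}
|\langle\Phi_T,\Phi_{T'}\rangle|=
\begin{cases}
2^{-|\lambda(T)-\lambda(T')|_1/2},&T\cap T'\ne\emptyset,\\
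0,&T\cap T'=\emptyset.
\end{cases}
\end{equation}
Hence the orthonormal bases made of atoms are exactly the tilings.

\subsection{Recursive Tilings}

A \emph{cut} of a box in direction $i$ replaces it by the two boxes obtained by
appending a bit to its $i$-th word. The cut is \emph{permitted} if the length
constraints still hold. A tiling is \emph{recursive} if it arises from $\Omega$
by permitted cuts. For $0\le\ell<2$, with the convention $0^0=0$, set
\[
C_\ell(S,\cB)=\sum_{T\in\cB}|\langle S,\Phi_T\rangle|^\ell,\qquad
\Opt_\ell(S)=\min_{\cB}C_\ell(S,\cB),\qquad
\Rec_\ell(S)=\min_{\cB\text{ recursive}}C_\ell(S,\cB).
\]
The algorithm of \cite{LV,SS} gives each tile its cost, and gives each larger
box the least total cost of its two halves over all permitted cuts. It computes
$\Rec_\ell(S)$ in $O(N\log p\log n)$ operations.

\section{Proposed Algorithm}\label{sec_alg}

We describe a procedure that converts an arbitrary tiling $\cB$ into a recursive
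tiling whose levels are everywhere close to those of $\cB$. Put
\[
\kappa=\lceil (L_X+L_Y)/3\rceil .
\]
Let $R$ be a box with word lengths $\rho_1,\dots,\rho_4$. The tiles contained in
$R$ have their levels in the rectangle
\[
Q=Q(R)=[j_-,j_+]\times[k_-,k_+]:=[\rho_1,L_X-\rho_2]\times[\rho_3,L_Y-\rho_4].
\]
A level $(j,k)$ \emph{reaches side} $1$, $2$, $3$ or $4$ of $Q$ if $j\le j_-$,
$j\ge j_+$, $k\le k_-$ or $k\ge k_+$, respectively. A cut in direction $i$ moves
side $i$ inward by one. The box is a tile exactly when $Q$ is a point.

Let $\Lambda(R)$ be the set of levels of the tiles of $\cB$ that meet $R$. Write
$[\lambda,\lambda']$ for the smallest axis-parallel rectangle containing two
levels. With all distances in the $\ell^1$ norm, define
\begin{equation}\label{eq_D}
D_Q(\lambda,\lambda')=\min_{q\in Q}\big(|\lambda-q|_1+|\lambda'-q|_1\big)
=|\lambda-\lambda'|_1+2\,\dist([\lambda,\lambda'],Q).
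\end{equation}
Direction $i$ is \emph{blocked} in $R$ if there are
$\lambda,\lambda'\in\Lambda(R)$, possibly equal, which both reach side $i$ and
satisfy $D_Q(\lambda,\lambda')\ge2\kappa-1$.

\begin{algorithm}[H]
\caption{Conversion to a recursive tiling}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: a tiling $\cB$.
\STATE \textbf{Compute}: start from the single box $\Omega$. While some current
box is not a tile, cut it in any direction that is permitted and not blocked.
\STATE \textbf{Output}: the resulting recursive tiling $\cB'$.
\end{algorithmic}
\end{algorithm}

The main point of the analysis is that such a direction always exists.

\section{Theoretical Guarantees}\label{sec_result}

The statements of this section are proved in Appendix~\ref{sec_proofs}.

\begin{theorem}[Approximation ratio]\label{thm_upper}
For every tiling $\cB$, Algorithm~\ref{alg} runs to completion, and
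$|\lambda(T)-\lambda(T')|_1\le\kappa$ whenever $T\in\cB$ meets $T'\in\cB'$. The
change of basis from $\cB$ to $\cB'$ has at most $2^\kappa\le2N^{1/3}$ nonzero
entries in each row and column. For all $S\in\R^{p\times n}$ and $0\le\ell<2$,
\[
\Rec_\ell(S)\le 2\,N^{(2-\ell)/6}\,\Opt_\ell(S).
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm_lower}
There is an absolute constant $c\in(0,1)$ with the following property. If
$p,n\ge4$ and $\sqrt n\le p\le n^2$, there is a matrix $S\in\R^{p\times n}$ of
rank at most four with $\|S\|_F=1$ such that:
\begin{itemize}
\item[\textup{(i)}] in some tiling $\cB^*$, it has at most $64N^{2/3}$ nonzero
coefficients;
\item[\textup{(ii)}] in every recursive tiling, it has at least $cN$
coefficients of modulus at least $cN^{-1/2}$.
\end{itemize}
Consequently $\Rec_\ell(S)\ge(c^3/64)\,N^{(2-\ell)/6}\,\Opt_\ell(S)$ for all
$0\le\ell<2$.
\end{theorem}

\begin{theorem}[Optimality in polynomial time]\label{thm_hard}
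Fix $0\le\ell<2$ and $0<\varepsilon<(2-\ell)/6$. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every rational
$n\times n$ matrix $S$, a tiling $\cB$ with
\[
C_\ell(S,\cB)\le N^{(2-\ell)/6-\varepsilon}\,\Opt_\ell(S).
\]
Approximating the value $\Opt_\ell(S)$ within this factor is also NP-hard. Both
statements remain true for matrices of rank at most $n^\varepsilon$.
\end{theorem}

For a tiling $\cB$, let $\widehat S_{\cB}$ be obtained by soft thresholding the
coefficients of $\widetilde S$ in $\cB$ at $\sigma\sqrt{2\log N}$.

\begin{corollary}[Wavelet shrinkage]\label{cor_risk}
In \eqref{eq_model}, let $S$ be the matrix of Theorem~\ref{thm_lower}, and let
$Z$ have independent $\mathcal N(0,\sigma^2)$ entries with $\sigma^2\ge1/N$.
Then
\[
\mathbb E\|\widehat S_{\cB^*}-S\|_F^2\le(2\log N+1)(64N^{2/3}+1)\,\sigma^2 .
\]
For every recursive tiling $\widehat\cB$, which may depend on both $S$ and
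$\widetilde S$,
\[
\mathbb E\|\widehat S_{\widehat\cB}-S\|_F^2\ge\frac{c^3}{2}-\frac{c^2}{\log N}.
\]
\end{corollary}

\begin{remark}
(a) For square matrices, the worst-case ratio has order $n^{2/3}$ for the number
of nonzero coefficients and $n^{1/3}$ for the $\ell^1$ cost. There are no
logarithmic factors.

(b) The tiling $\cB'$ in Theorem~\ref{thm_upper} depends only on $\cB$. One
recursive basis serves for all matrices that are sparse in $\cB$, and for all
$\ell$.

(c) At $\sigma^2=1/N$, signal and noise have equal expected energy. The first
risk in Corollary~\ref{cor_risk} is then $O(N^{-1/3}\log N)$, while the second
is bounded away from zero for large $N$.
\end{remark}

\section{Discussion and Future Directions}\label{sec_disc}

Passing from vectors to matrices turns Haar--Walsh basis selection from an
exactly solvable problem into one with a polynomial approximation threshold, and
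the standard recursion sits at that threshold. These are worst-case statements
for fixed trees. We do not claim that our examples satisfy the random singular
vector and mixed H\"older assumptions of \cite{Su}, or that they stay
incompressible after the rows and columns are reorganized.

Three questions remain. We have not determined the exact ratio outside the range
$\sqrt n\le p\le n^2$, or for arrays of order three and higher. We also do not
know whether the problem is NP-hard at bounded rank, where
Theorem~\ref{thm_lower} already gives the full gap.

\appendix
\section{Proofs of the Main Results}\label{sec_proofs}

\subsection{Proof of Theorem~\ref{thm_upper}}

Disjointness of the tiles of $\cB$ enters through one observation.

\begin{lemma}\label{lem_four}
If the box $R$ is not a tile, then no two levels in $\Lambda(R)$, equal or not,
together reach all four sides of $Q(R)$.
\end{lemma}

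\begin{proof}
Suppose the levels of two tiles $T,T'\in\cB$ meeting $R$ do so. If $\lambda(T)$
reaches side $i$, the $i$-th word of $T$ is no longer than that of $R$, so it is
a prefix of it. Thus, in every direction, the projection of one of $T,T'$
contains the projection of $R$, and the projection of the other meets it. So $T$
meets $T'$, and $T=T'$. But a single level reaches all four sides only if $Q(R)$
is a point.
\end{proof}

Call $R$ \emph{safe} if $D_Q(\lambda,\lambda')\le2\kappa$ for all
$\lambda,\lambda'\in\Lambda(R)$ with $[\lambda,\lambda']\cap Q=\emptyset$. The
box $\Omega$ is safe, since $Q(\Omega)$ contains every level.

\begin{lemma}\label{lem_safe}
A permitted cut of a safe box in an unblocked direction gives two safe boxes.
\end{lemma}

\begin{proof}
Let the direction be $i$, let $R'$ be one of the halves, and put $Q'=Q(R')$.
Take $\lambda,\lambda'\in\Lambda(R')\subset\Lambda(R)$. If both reach side $i$
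of $Q$, then $D_{Q'}=D_Q+2\le2\kappa$, because $D_Q$ is an integer less than
$2\kappa-1$. Otherwise $[\lambda,\lambda']$ has the same distance from $Q'$ as
from $Q$, and the safety condition for this pair is unchanged.
\end{proof}

\begin{lemma}\label{lem_move}
A safe box that is not a tile has a permitted direction that is not blocked.
\end{lemma}

\begin{proof}
Write $\delta_X=j_+-j_-$, $\delta_Y=k_+-k_-$ and $d(\lambda)=\dist(\lambda,Q)$.
We use repeatedly that if two integers sum to at least $2\kappa-1$, then one of
them is at least $\kappa$.

\medskip\noindent\textbf{Case 1: $Q$ is a segment.}
By symmetry let $\delta_X=0<\delta_Y$, and suppose that directions $3$ and $4$
are both blocked. Two levels reaching side $4$ have the same nearest point in
$Q$, so $D_Q$ is the sum of their distances to $Q$. Hence some
$\lambda\in\Lambda(R)$ reaches side $4$ and has $d(\lambda)\ge\kappa$. Likewise
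some $\lambda'\in\Lambda(R)$ reaches side $3$ and has $d(\lambda')\ge\kappa$.
Then
\[
D_Q(\lambda,\lambda')=d(\lambda)+d(\lambda')+\delta_Y>2\kappa .
\]
By safety, $[\lambda,\lambda']$ meets $Q$. Since $j_-=j_+$, the two levels
together reach sides $1$ and $2$ as well. This contradicts
Lemma~\ref{lem_four}.

\medskip\noindent\textbf{Case 2: $\delta_X,\delta_Y>0$.}
All four cuts are permitted. Call a pair of adjacent sides \emph{vacant} if no
level in $\Lambda(R)$ reaches both. By Lemma~\ref{lem_four}, one of
$\{1,3\},\{2,4\}$ is vacant, and so is one of $\{1,4\},\{2,3\}$. These two
vacant pairs share a side. We may interchange directions $1$ and $2$, directions
$3$ and $4$, or rows and columns. We can therefore assume that $\{1,4\}$ and
$\{2,4\}$ are vacant and that $\rho_1\le\rho_2$. Suppose that directions $4$,
$1$ and $2$ are all blocked. In each step below, $(j,k)$ and $(j',k')$ denote
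the blocking pair.

\emph{Direction $4$.} By vacancy, $j_-<j,j'<j_+$. So $\delta_X\ge2$ and
$2\kappa-1\le D_Q\le2\rho_4+\delta_X-2$. This gives
$2(\rho_4+\delta_X)\ge2\kappa+3$, that is, $\rho_4+\delta_X\ge\kappa+2$. Since
$\rho_1+\rho_2+\rho_3+\rho_4+\delta_X+\delta_Y=L_X+L_Y\le3\kappa$, we obtain
\begin{equation}\label{eq_budget}
\rho_1+\rho_2+\rho_3+\delta_Y\le2\kappa-2 .
\end{equation}

\emph{Direction $1$.} By vacancy, $k,k'<k_+$. If $\max(k,k')\ge k_-$, then
\[
D_Q\le2\rho_1+|k-k'|\le\rho_1+\rho_2+\rho_3+\delta_Y\le2\kappa-2,
\]
which is impossible. So $k,k'<k_-$, and $D_Q$ is the sum of the two distances to
$Q$. Hence some $\lambda_1\in\Lambda(R)$ reaches side $1$, has second coordinate
less than $k_-$, and satisfies $d(\lambda_1)\ge\kappa$. As
$d(\lambda_1)\le\rho_1+\rho_3$, inequality \eqref{eq_budget} yields
\begin{equation}\label{eq_budget2}
\rho_2+\delta_Y\le\kappa-2 .
\end{equation}

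\emph{Direction $2$.} Again $k,k'<k_+$. Taking $q=(j_+,k_-)$ in \eqref{eq_D}
shows that one member $\lambda_2$ of the pair has $|\lambda_2-q|_1\ge\kappa$. If
its second coordinate were at least $k_-$, this distance would be at most
$\rho_2+\delta_Y$, contrary to \eqref{eq_budget2}. So its second coordinate is
less than $k_-$, and $d(\lambda_2)=|\lambda_2-q|_1\ge\kappa$.

The rectangle $[\lambda_1,\lambda_2]$ lies strictly below $Q$, and
$D_Q(\lambda_1,\lambda_2)=d(\lambda_1)+d(\lambda_2)+\delta_X>2\kappa$. This
contradicts safety.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
By Lemmas~\ref{lem_safe} and~\ref{lem_move}, the algorithm ends with a tiling
$\cB'$ by safe tiles. Let $T\in\cB$ meet $T'\in\cB'$. Safety of $T'$, applied
with $\lambda=\lambda'=\lambda(T)$, gives
$|\lambda(T)-\lambda(T')|_1\le\kappa$.

Put $K=2^\kappa$, and let $U$ be the orthogonal matrix that takes coefficients
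in $\cB$ to coefficients in $\cB'$. By \eqref{eq_inner}, its nonzero entries
have modulus at least $K^{-1/2}$. So each row and column has at most $K$ of
them. We claim that
\[
C_\ell(S,\cB')\le K^{1-\ell/2}\,C_\ell(S,\cB).
\]
For $\ell=0$ this is immediate. For $0<\ell\le1$, H\"older's inequality gives
$\sum_{T'}|U_{T'T}|^\ell\le K^{1-\ell/2}$, and the claim follows from
subadditivity of $|\cdot|^\ell$. For $1<\ell<2$, Riesz--Thorin interpolation
between $\|U\|_{1\to1}\le K^{1/2}$ and $\|U\|_{2\to2}=1$ gives
$\|U\|_{\ell\to\ell}\le K^{1/\ell-1/2}$. It remains to take $\cB$ optimal.
\end{proof}

\subsection{From Grid Problems to Matrices}

Theorems~\ref{thm_lower} and~\ref{thm_hard} come from one construction. Let
$h\ge1$, $s=2^h$ and $G=(\{0,1\}^h)^4$, with points written $(x,\xi,y,\eta)$.
Through each point pass three \emph{flats}, where a dot marks a free coordinate:
\[
\text{type }\tA:\ (\cdot,\xi,\cdot,\eta),\qquad
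\text{type }\tB:\ (x,\cdot,y,\eta),\qquad
\text{type }\tC:\ (x,\xi,y,\cdot).
\]
Their free directions are $\{1,3\}$, $\{2\}$ and $\{4\}$. A product subset of
$G$ is \emph{full} in direction $i$ if its $i$-th factor is all of $\{0,1\}^h$.

\begin{definition}[\bf Grid problem]
A grid problem is a set of \emph{marked} points $P\in G$, each with a nonempty
list of types. Let $F(P)$ be the set of free directions of the types on the list
of $P$.
\begin{itemize}
\item A \emph{solution} chooses a flat of a listed type through each marked
point, so that chosen flats of different types are disjoint.
\item A \emph{weak solution} is a partition of $G$ into product sets such that
no part is full in both directions $1,2$ or in both directions $3,4$, and the
part containing each marked point $P$ is full in some direction of $F(P)$.
\item A weak solution is \emph{recursive} if it arises from $G$ by repeatedly
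splitting a part in two along one coordinate.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop_amp}
Let a grid problem have $m$ marked points. Let $r_1,\dots,r_4\ge0$ be integers
with $r_1+r_2+2h=L_X$ and $r_3+r_4+2h=L_Y$, and put
$\mu=\min(r_1+r_3,r_2,r_4)$. In time polynomial in $N$ one can construct
$S\in\R^{p\times n}$, of rank at most $m$ and with
$\|S\|_F\le2^{23}s^8\sqrt N$, such that:
\begin{itemize}
\item[\textup{(a)}] If there is a solution, then $S$ has at most $s^4N2^{-\mu}$
nonzero coefficients in some tiling.
\item[\textup{(b)}] If there is no weak solution, then in every tiling $S$ has
at least $N/(16s^4)$ coefficients of modulus at least $1/(8s)$.
\item[\textup{(c)}] If there is no recursive weak solution, the conclusion of
\textup{(b)} holds for every recursive tiling.
\end{itemize}
If $r_2$ and $r_4$ are even, then $sS$ has integer entries.
\end{proposition}

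\begin{proof}
\textbf{Step 1: Rank-one components.}
For $r\ge0$ let
$g_r=\mathrm{Re}\big((2+\mathrm i)(1,\mathrm i)^{\otimes r}\big)\in\R^{2^r}$.
Its entries lie in $\{\pm1,\pm2\}$. The pairing of $(1,\mathrm i)$ with each of
$e_0,e_1,\hat e_0,\hat e_1$ is an eighth root of unity. Therefore
\begin{equation}\label{eq_flat}
\langle g_r,w\rangle\in\{\pm1,\ \pm2,\ \pm1/\sqrt2,\ \pm3/\sqrt2\}
\quad\text{for every Walsh packet }w\in\R^{2^r}.
\end{equation}
Let $o_i=(\sqrt2\,\hat e_0)^{\otimes r_i}$ for $i=1,3$, and
$o_i=(\sqrt2\,e_0)^{\otimes r_i}$ for $i=2,4$. For a marked point
$P=(x,\xi,y,\eta)$, put $f_i=o_i$ if $i\in F(P)$ and $f_i=g_{r_i}$ otherwise.
Define
\[
S_P=(f_1\otimes w_{x,\xi}\otimes f_2)\,(f_3\otimes w_{y,\eta}\otimes f_4)^\top,
\qquad S=\sum_Pt_PS_P,
\]
with integer weights $1\le t_P\le2^{19}s^6$ to be chosen in Step 3. Since
$\|S_P\|_F\le16\sqrt N/s^2$ and $m\le s^4$, the norm bound holds. The rank and
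integrality statements are clear from the formula.

By \eqref{eq_packet}, each atom $\Phi_T$ splits in the same way into six shorter
Walsh packets. We denote the four outer ones by $w^{(1)},\dots,w^{(4)}$ and call
the other two the middle packets. Thus $\langle S_P,\Phi_T\rangle$ is a product
of six inner products.

\medskip\noindent\textbf{Step 2: Slices.}
Let $\pi:\Omega\to G$ read off bits $r_i+1,\dots,r_i+h$ of each coordinate
$z_i$. A \emph{slice} is a subset of $\Omega$ obtained by fixing all the other
bits, and $\pi$ identifies it with $G$. Call a slice \emph{regular} if, for each
$i$, bit $r_i+2h+1$ of $z_i$ equals $1$ whenever that bit exists. There are at
least $N^2/(16s^4)$ regular slices.

Let $T$ be a tile that meets a regular slice. Its trace on the slice is a
product set, which is full in direction $i$ exactly when the $i$-th word of $T$
has length at most $r_i$. The trace is not full in both directions $1,2$,
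because $r_1+r_2<L_X$. The same holds for $3,4$. We claim that
\begin{equation}\label{eq_zero_one}
\langle o_i,w^{(i)}\rangle=
\begin{cases}
1,&\text{if the $i$-th word of $T$ has length at least $r_i$},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
Write $T=(a,b,c,d)$. If $|a|\ge r_1$, every factor of $w^{(1)}$ is $e_0$ or
$e_1$, and the inner product is $1$. If $|a|<r_1$, the last factor of $w^{(1)}$
is indexed by bit $r_2+2h+1$ of $b$. By regularity it is $\hat e_1$, which is
orthogonal to $\hat e_0$. Similarly, if $|b|\ge r_2$, every factor of $w^{(2)}$
is $\hat e_0$ or $\hat e_1$. If $|b|<r_2$, its first factor is indexed by bit
$r_1+2h+1$ of $a$, so it is $e_1$. This proves \eqref{eq_zero_one} for $i=1,2$,
and the cases $i=3,4$ are identical.

\medskip\noindent\textbf{Step 3: Preventing cancellation.}
For tiles $T$ that meet a regular slice, consider the vectors
$v(T)=(\langle S_P,\Phi_T\rangle)_P$. Such a vector is determined by the two
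middle packets and by the numbers $\langle o_i,w^{(i)}\rangle$ and
$\langle g_{r_i},w^{(i)}\rangle$. Each middle packet has $(2h+1)s^2\le2s^3$
possible values. By \eqref{eq_flat} and \eqref{eq_zero_one}, there are at most
$(2s^3)^2\cdot16^4=2^{18}s^6$ distinct vectors $v(T)$. A nonzero inner product
of a middle packet with a packet of level $h$ has modulus at least $s^{-1/2}$.
Hence every nonzero entry of $v(T)$ has modulus at least $1/(4s)$.

Order the marked points and choose their weights in turn. For each of these
vectors $v$ whose last nonzero entry is $v_P$, the inequality
$|\sum_{P'}t_{P'}v_{P'}|<|v_P|/2$ holds for at most one integer $t_P$. Choose
$t_P\in[1,2^{19}s^6]$ avoiding all such integers. Then
\begin{equation}\label{eq_nocancel}
T\text{ meets a regular slice and }v(T)\ne0
\quad\Longrightarrow\quad|\langle S,\Phi_T\rangle|\ge1/(8s).
\end{equation}
There are only $(L_X+1)(L_Y+1)N$ tiles, and the arithmetic takes place in
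$\mathbb Q(\sqrt2)$, so the weights are found in polynomial time.

\medskip\noindent\textbf{Step 4: Proof of (b) and (c).}
Let $\cB$ be a tiling and fix a regular slice. The trace of $\cB$ is a partition
of $G$ into product sets, none of them full in both $1,2$ or in both $3,4$. If
$\cB$ is recursive, so is its trace, because each cut either leaves the trace of
a box intact or splits it along one coordinate. By hypothesis, the trace is not
a weak solution. So there are a marked point $P$, corresponding to a point $z$
of the slice, and a tile $T\in\cB$ containing $z$ whose trace is full in no
direction of $F(P)$.

The four outer factors of $\langle S_P,\Phi_T\rangle$ are nonzero by
\eqref{eq_flat} and \eqref{eq_zero_one}. At each middle position $t$ of the row
space, both $\Phi_T$ and $S_P$ have the factor $e_{z_{1,t}}$ or
$\hat e_{z_{2,L_X+1-t}}$, and these two vectors are not orthogonal. The same is
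true in the column space. Hence $v(T)\ne0$, and \eqref{eq_nocancel} applies.

Thus every regular slice meets a tile of $\cB$ whose coefficient has modulus at
least $1/(8s)$. A tile has $N$ points, so it meets at most $N$ slices. There are
therefore at least $N/(16s^4)$ such tiles.

\medskip\noindent\textbf{Step 5: Proof of (a).}
Consider the four levels
\[
\lambda_\tA=(0,0),\quad\lambda_\tB=(L_X,r_3+h),\quad
\lambda_\tC=(r_1+h,L_Y),\quad\lambda_0=(r_1+h,r_3+h).
\]
The image under $\pi$ of a tile of one of these levels is, respectively, a flat
of type $\tA$, $\tB$ or $\tC$, or a single point. The tiles of any one level
partition $\Omega$. Given a solution, tile the preimage of each chosen flat by
tiles of the corresponding level, and tile the rest of $\Omega$ at level
$\lambda_0$. Any two chosen flats are equal or disjoint, so this defines a
tiling $\cB$.

Expand $S_P$ in the basis of all atoms of the level chosen for $P$. The factors
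$w_{x,\xi}$ and $w_{y,\eta}$ force every tile with a nonzero coefficient to lie
over the chosen flat through $P$, so these tiles belong to $\cB$. For type
$\tA$, the factors $o_1,o_3$ determine $r_1+r_3$ bits of the tile. For type
$\tB$, the factor $o_2$ determines $r_2$ bits, and for type $\tC$, the factor
$o_4$ determines $r_4$ bits. Hence $S_P$ is a combination of at most $N2^{-\mu}$
atoms of $\cB$. Summing over $P$ proves (a).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm_lower} and Corollary~\ref{cor_risk}}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Take $h=1$ and mark four points, each with a single type:
\[
P_1=(0,0,0,0):\tA,\qquad P_2=(0,0,0,1):\tB,\qquad
P_3=(0,1,1,0):\tC,\qquad P_4=(1,1,0,0):\tC .
\]
The flats $(\cdot,0,\cdot,0)$, $(0,\cdot,0,1)$, $(0,1,1,\cdot)$ and
$(1,1,0,\cdot)$ are disjoint, so there is a solution.

Suppose there is a recursive weak solution. The set $G$ is not an allowed part
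and must be split. A split in direction $2$ violates the condition at $P_2$, and
a split in direction $4$ violates it at $P_3$. After a split in direction $1$,
the half $x=0$ is full in both $3$ and $4$ and must be split again. But
directions $2,3,4$ then violate the conditions at $P_2,P_1,P_3$, respectively.
After a split in direction $3$, the half $y=0$ is full in both $1$ and $2$, and
directions $1,2,4$ violate the conditions at $P_1,P_2,P_4$, respectively. So no
recursive weak solution exists.

Apply Proposition~\ref{prop_amp} with
\[
r_2=r_4=\min\{\lfloor(L_X+L_Y-4)/3\rfloor,\ L_X-2,\ L_Y-2\}.
\]
Then $r_1,r_3\ge0$ and $r_1+r_3\ge r_2$, so $\mu=r_2$. The assumption
$\sqrt n\le p\le n^2$ means that $L_X,L_Y\ge(L_X+L_Y)/3$. Hence
$2^\mu\ge N^{1/3}/4$. After normalizing $S$, part (a) gives (i), and part (c)
together with the norm bound gives (ii). Finally, (i) and H\"older's inequality
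give $\Opt_\ell(S)\le64N^{(2-\ell)/3}$, while (ii) gives
$\Rec_\ell(S)\ge c^3N^{(2-\ell)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_risk}]
By \cite[Theorem 1]{DJ}, soft thresholding of $N$ independent
$\mathcal N(\theta_i,\sigma^2)$ observations at $\sigma\sqrt{2\log N}$ has risk
at most $(2\log N+1)(\sigma^2+\sum_i\min(\theta_i^2,\sigma^2))$. This gives the
first bound.

In any orthonormal basis, at most $M=\|\widetilde S\|_F^2/(2\sigma^2\log N)$
coefficients survive thresholding. Since $\sigma^2\ge1/N$, we have
$\mathbb EM\le N/\log N$. By Theorem~\ref{thm_lower}(ii), the estimator
$\widehat S_{\widehat\cB}$ vanishes on at least $cN-M$ coefficients at which $S$
has modulus at least $cN^{-1/2}$. Its squared error is therefore at least
$(cN-M)c^2/N$, and taking expectations gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_hard}}

It is NP-complete to decide whether the vertices of a $3$-uniform hypergraph can
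be two-colored with no monochromatic edge \cite{Lov}.

\begin{proposition}\label{prop_np}
From a $3$-uniform hypergraph $H$ one can construct in polynomial time a grid
problem, with $s$ polynomial in the size of $H$, which has a solution if $H$ is
two-colorable and has no weak solution otherwise.
\end{proposition}

\begin{proof}
\textbf{Step 1: Gadgets.}
Introduce literals $v,\bar v$ for each vertex $v$, and two further symbols
$\top,\bot$. An \emph{item} is a triple $(\xi,\eta,\text{list of types})$ in
which $\xi,\eta$ are literals. A \emph{gadget} is a set of one or two items.

Let $\alpha,\beta$ be two truth assignments to the literals, not assumed to
respect negation. At an item with entries $\xi,\eta$, type $\tA$ is
\emph{available} if $\alpha(\xi)$ and $\beta(\eta)$ are both true. Type $\tB$ is
available if $\beta(\eta)$ is false, and type $\tC$ is available if
$\alpha(\xi)$ is false. A gadget is \emph{satisfied} if each of its items can be
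given an available type from its list, without using both $\tB$ and $\tC$ in the
gadget. We use the following gadgets.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
For each & Gadget & Satisfied exactly when\\
\hline
literal $\nu$ & $(\nu,\nu,\tA\tB)$ & $\beta(\nu)\Rightarrow\alpha(\nu)$\\
literal $\nu$ & $(\nu,\nu,\tA\tC)$ & $\alpha(\nu)\Rightarrow\beta(\nu)$\\
vertex $v$ & $(v,\bar v,\tB\tC)$ & $v,\bar v$ are not both true\\
vertex $v$ & $(v,v,\tA\tB),\ (\bar v,\bar v,\tA\tC)$
  & $v,\bar v$ are not both false\\
edge $uvw$ & $(u,\bar v,\tA\tB\tC),\ (\bar w,w,\tB\tC)$
  & $u,v,w$ are not all equal\\
\hline
\end{tabular}
\end{center}
Each of the last three rows assumes the conditions above it, so that in
particular $\alpha=\beta$. To check the last row, note that the second item must
take $\tC$ if $w$ is true and $\tB$ if $w$ is false. The first item must take
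$\tB$ if $u,v$ are both true and $\tC$ if both are false. It may take $\tA$ if
only $u$ is true, and either of $\tB,\tC$ if only $v$ is true. Thus some pair
$\alpha,\beta$ satisfies all the gadgets if and only if $H$ is two-colorable.

\medskip\noindent\textbf{Step 2: Placing the gadgets.}
A weak solution may use a single line where a solution needs a whole flat of
type $\tA$. To remove this advantage, we spread copies of each gadget over the
$(x,y)$ coordinates.

Let $q$ be the least power of two that exceeds both $2^{16}$ and the number of
gadgets plus two, and put $s=q^5$. Regard the literals and $\top,\bot$ as
distinct elements of $\{0,1\}^h$. In the $x$ and $y$ coordinates, identify
$\{0,1\}^h$ with $\mathbb F_q^5$ and define
\[
\chi(x,y)=x_0+y_0+x_1y_1+x_2y_2+x_3y_3+x_4y_4\in\mathbb F_q .
\]
For each fixed $x$, and for each fixed $y$, this function takes every value.
Moreover,
\begin{equation}\label{eq_lindsey}
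\chi\text{ omits a value on }X\times Y\quad\Longrightarrow\quad|X||Y|\le s^2/q^2.
\end{equation}
This is a form of Lindsey's lemma (compare \cite{CG}). Indeed, for a nontrivial
additive character $\psi$, the matrix $(\psi(\chi(x,y)))_{x,y}$ is the Kronecker
product of a rank-one matrix of norm $q$ and four matrices of norm $\sqrt q$.
Its norm is thus $q^3$. Expanding the indicator of the omitted value in
characters gives $|X||Y|\le(q-1)q^3\sqrt{|X||Y|}$, which proves
\eqref{eq_lindsey}.

Give the gadgets distinct labels in $\mathbb F_q$, and reserve two more labels
$\gamma_\tB,\gamma_\tC$. Whenever $\chi(x,y)$ is the label of a gadget, place a
\emph{copy} of it at $(x,y)$: for each of its items, mark the point
$(x,\xi,y,\eta)$ with the list of that item. In addition, mark the following
\emph{guards}:
\begin{itemize}
\item $(x,\top,y,\top)$ with list $\tA$, for all $x,y$;
\item $(x,\xi,y,\bot)$ with list $\tB$, for all $\xi\in\{0,1\}^h$, whenever
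$\chi(x,y)=\gamma_\tB$;
\item $(x,\bot,y,\eta)$ with list $\tC$, for all $\eta\in\{0,1\}^h$, whenever
$\chi(x,y)=\gamma_\tC$.
\end{itemize}
All these points are distinct.

\medskip\noindent\textbf{Step 3: A coloring gives a solution.}
Let $\alpha,\beta$ satisfy all the gadgets, and extend both by making $\top$
true and $\bot$ false. Choose satisfying types in each gadget and use them in
all its copies. Including the guards, every chosen $\tA$-flat has $\alpha(\xi)$
and $\beta(\eta)$ true, every $\tB$-flat has $\beta(\eta)$ false, and every
$\tC$-flat has $\alpha(\xi)$ false. So the $\tA$-flats miss those of the other
two types. A $\tB$-flat and a $\tC$-flat can meet only if they have the same
$(x,y)$, and no pair $(x,y)$ carries both types.

\medskip\noindent\textbf{Step 4: A weak solution gives a coloring.}
Fix a weak solution. Call an axis-parallel line of $G$ \emph{whole} if it lies
in a single part. We first show:
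\begin{equation}\label{eq_cross}
\text{if two whole lines of different directions meet, their directions are $1$
and $3$.}
\end{equation}
Two such lines lie in one part, which is full in both directions and contains
the plane that they span. The pairs $\{1,2\}$ and $\{3,4\}$ are excluded by
definition. A plane $(x,\cdot,y,\cdot)$ contains an $\tA$-guard, so its part
would also be full in direction $1$ or $3$. A plane $(\cdot,\xi,y,\cdot)$
contains a $\tB$-guard, so its part would also be full in direction $2$. A plane
$(x,\cdot,\cdot,\eta)$ contains a $\tC$-guard, so its part would also be full in
direction $4$. Each case produces a forbidden pair, and \eqref{eq_cross}
follows.

For each marked point $P$, select a direction in $F(P)$ along which the line
through $P$ is whole. The \emph{pattern} of a copy of a gadget is the tuple of
directions selected for its items. A gadget has at most $16$ patterns. For each
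pattern, form the rectangle $X\times Y$, where $X$ and $Y$ are the two
projections of the set of copies with that pattern.

A pair $(x,y)$ outside all the rectangles of a gadget fails each of them in $x$
or in $y$. Such pairs therefore form a union of at most $2^{16}$ rectangles, and
on each of these $\chi$ omits the label of the gadget. By \eqref{eq_lindsey},
there are at most $2^{16}s^2/q^2$ such pairs. There are fewer than $q$ gadgets
and $q>2^{16}$, so some pair $(x^*,y^*)$ lies in a rectangle of every gadget. In
other words, each gadget has a pattern that occurs both at some $(x^*,y')$ and
at some $(x',y^*)$. Fix such a pattern for each gadget.

Give an item type $\tA$ if its direction in this pattern is $1$ or $3$, type
$\tB$ if it is $2$, and type $\tC$ if it is $4$. This type is on its list. No
gadget uses both $\tB$ and $\tC$, since the two whole lines in one copy would
meet, contrary to \eqref{eq_cross}. Declare $\alpha(\xi)$ false exactly when
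some item with first entry $\xi$ has type $\tC$. Declare $\beta(\eta)$ false
exactly when some item with second entry $\eta$ has type $\tB$. Then every
assigned $\tB$ or $\tC$ is available.

It remains to consider an item with entries $\xi,\eta$ and type $\tA$. Suppose
its direction is $1$. Then the line $(\cdot,\xi,y^*,\eta)$ is whole. If
$\beta(\eta)$ were false, some line $(x',\cdot,y^*,\eta)$ would be whole. If
$\alpha(\xi)$ were false, some line $(x',\xi,y^*,\cdot)$ would be whole. Either
one meets the first line, contrary to \eqref{eq_cross}. If the direction is $3$,
the same argument applies to the whole line $(x^*,\xi,\cdot,\eta)$ and lines of
the form $(x^*,\cdot,y',\eta)$ and $(x^*,\xi,y',\cdot)$. So $\tA$ is available.
All the gadgets are satisfied, and $H$ is two-colorable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hard}]
Apply Proposition~\ref{prop_amp} to the grid problem of
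Proposition~\ref{prop_np}, with $r_1=r_3=r$, $r_2=r_4=2r$ and
$p=n=2^{3r+2h}$. Here $r$ is the least positive integer for which
$N^\varepsilon>2^{56}s^{24}$. Then $n$ is polynomial in the size of $H$. The
matrix $sS$ has integer entries of polynomial size, and its rank is at most
$s^4\le n^\varepsilon$. Also $2^\mu=2^{2r}=N^{1/3}s^{-4/3}$. Put
$\theta=2^{-10}s^{-6}N$.

If $H$ is not two-colorable, then every tiling has at least $N/(16s^4)$
coefficients of modulus at least $1/(8s)$. Any tiling with this property has
cost at least $\theta$. If $H$ is two-colorable, then part (a) and H\"older's
inequality give
\[
\Opt_\ell(S)\le(s^4N2^{-\mu})^{1-\ell/2}\big(2^{23}s^8\sqrt N\big)^\ell
\le2^{46}s^{18}N^{1-(2-\ell)/6}<\theta\,N^{-(2-\ell)/6+\varepsilon}.
\]
An approximation of the value within the stated factor therefore decides
whether $H$ is two-colorable. So does an approximately optimal tiling, since it
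has fewer than $N/(16s^4)$ coefficients of modulus at least $1/(8s)$ exactly
when $H$ is two-colorable.
\end{proof}

\end{document}
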